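# Exactly Interpolating Orthonormal Wavelets with Compact Support and Any Finite Smoothness.

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Wavelet smoothers treat samples as fine-scale coefficients. Coiflets justify this only asymptotically, and no continuous, compactly supported dyadic scaling function is both orthonormal and interpolating. We prove that this case is the only exception. For every integer dilation $M\ge2$, every number $r$ of generators with $(M,r)\ne(2,1)$ and every $s\ge 1$, there are real orthonormal interpolating scaling functions of class $C^s$ with supports of length $O(s)$. This order is optimal. A single generator can be taken even if and only if $M\ge4$. On $[0,1]$ we construct dyadic $C^s$ multiresolution spaces that contain the polynomials of degree $s$ and have local orthogonal bases interpolating at the points $k/2^j$. On these spaces the squared $L^2$ norm is a weighted mean square of the samples, with weights that are as close to 1 as desired and differ from 1 at boundedly many points. A tapered wavelet series then solves the corresponding discrete penalized least squares problem exactly.

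Keywords and phrases: Nonparametric regression, coiflets, interpolating scaling functions, multiwavelets, wavelets on the interval, penalized least squares.

## 1. Introduction and summary.

Suppose that a function $g$ on $[0,1]$ is observed through $Y_k=g(x_k)+\epsilon_k$, $k=0,\dots,m-1$, where $m=2^n$, $x_k=k/m$, and the errors are centered and uncorrelated with variance $\sigma^2$. Apart from boundary corrections, a wavelet smoother starts from the raw series

$$\hat g_n(x)=\sum_k Y_k\,\phi(mx-k).$$

Four properties are wanted of $\phi$. Orthonormality of its translates keeps white noise white and lets a penalized problem be solved one coefficient at a time. Interpolation, $\phi(l)=\delta_{0l}$, makes $\hat g_n$ pass through the data, so that a residual sum of squares becomes an $L^2$ distance. Compact support gives finite filters. Smoothness gives smooth estimates.

The tapered series estimator of Antoniadis (1996) uses the coiflets of Daubechies (1993), whose vanishing moments provide an asymptotic substitute for interpolation; see also Monzón, Beylkin and Hereman (1999). At the ends of the interval it needs the preconditioning of Cohen, Daubechies and Vial (1993), a matter studied further by Johnstone and Silverman (2004). Some compromise is forced, since Xia and Zhang (1993) showed that only Haar's function is dyadic, compactly supported, orthonormal and interpolating.

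Two ways around this obstruction have been explored. Bi, Dai and Sun (1999) constructed orthonormal interpolating scaling functions with dilation $M\ge3$, and Ji and Shen (1999) gave symmetric examples with dilation larger than 3. Selesnick (1999) kept the dilation 2 and used two generators. His examples were followed by Zhou (2002) and Han, Kwon and Zhuang (2009). Han (2023) gives a recent account of interpolating refinable functions. As far as we know, this literature does not show that the smoothness can be arbitrarily large when the other three properties hold.

We settle the question for every dilation and every number of generators. The four properties are compatible, for any finite smoothness, in all cases but that of Xia and Zhang. The support need only grow linearly with the smoothness, as it does for Daubechies' wavelets, which do not interpolate. We then carry the dyadic construction to $[0,1]$ and to the design above, where preconditioning is reduced to a diagonal weighting arbitrarily close to the identity.

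Two ingredients are borrowed. It is a familiar principle that filters close to a band-limited one produce smooth wavelets. The completion of a bounded polynomial to a unitary matrix is standard for filter banks (Vaidyanathan (1993)) and in quantum signal processing (Haah (2019)), where Gilyén, Su, Low and Wiebe (2019) use related methods to approximate fractional powers of a unitary operator. The main difficulty here is that Shannon's filter is not a usable target when $M$ is odd, because of a fixed frequency, or when $M=2$, because of a determinant. Other band-limited targets have to be designed.

Section 2 introduces refinement schemes and proves a regularity criterion and an approximation result. Section 3 treats the line and Section 4 the interval. Section 5 returns to regression, and Section 6 gives a family of filters in closed form.

## 2. Cardinal orthonormal systems and refinement schemes.

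Throughout, $c$ and $C$ are positive constants that may change from line to line, $\delta_k$ is the unit sequence at $k$, and $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Definition 2.1.** Let $M\ge2$ and $r\ge1$ be integers. A family $(\phi_k)_{k\in\mathbb Z}$ of real, continuous, compactly supported functions is a *cardinal orthonormal system of type $(M,r)$* if $\phi_{k+r}=\phi_k(\cdot-r)$, if each $\phi_k$ is a finite linear combination of the $\phi_l(M\cdot)$, and if

$$\phi_k(l)=\int\phi_k\phi_l=\delta_{kl}\qquad(k,l\in\mathbb Z).$$

If $F=\sum f_k\phi_k$, then $F=\sum(Sf)_l\,\phi_l(M\cdot)$ with $(Sf)_l=F(l/M)$. Interpolation and orthonormality give

$$(Sf)_{Mk}=f_k,\qquad (Sf)_{Mk+l}=(U_lf)_k\quad(1\le l<M),\qquad \sum_lU_l^*U_l=(M-1)I, \tag{2.1}$$

where the $U_l$ commute with the shift by $r$. We call any operator of this form on $\ell^2(\mathbb Z)$ a *scheme*. For every scheme, $M^{-1/2}S$ is an isometry.

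Put $e_\omega=(e^{i\omega k})_k$ and write $f=(2\pi)^{-1}\int_{-\pi}^{\pi}\hat f(\omega)e_\omega\,d\omega$. A sequence has *band* $\rho$ if all its frequencies lie in $[-\rho,\rho]$. For $\zeta\in\mathbb T$, let $B_\zeta$ be the space of sequences with $f_{k+r}=e^{i\zeta}f_k$, identified with $\mathbb C^r$ through $(f_0,\dots,f_{r-1})$. The $e_\omega$ with $r\omega\equiv\zeta$ form an orthogonal basis of $B_\zeta$, and $\ell^2$ is the direct integral of these spaces.

The operator $U_l$ acts on $B_\zeta$ by a matrix $U_l(\zeta)$, its *symbol*, and $S$ maps $B_\zeta$ into the sum of the $B_{\zeta'}$ with $M\zeta'\equiv\zeta$. A scheme is *finite*, of degree at most $D$, if its symbols are polynomials in $e^{\pm i\zeta}$ of degree at most $D$ with real coefficients. Shannon's rule, $e_\omega\mapsto e_{\omega/M}$ for $|\omega|<\pi$, is a scheme that is not finite.

**Definition 2.2.** Let $Z\subset\mathbb T$ be a nonempty finite symmetric set containing no periodic point of $\zeta\mapsto M\zeta$; in particular $0\notin Z$. A scheme $S_0$ with symbols defined off $Z$ is a *model* if, for some $\rho>0$ and $t_0\ge1$,

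(B1) $S_0e_\omega=e_{\omega/M}$ for $|\omega|\le\rho$;

(B2) $S_0^{t_0}e_\omega$ has band $\rho$ for almost every $\omega$.

**Proposition 2.1.** *Let $S_0$ be a model. Suppose that for every neighborhood $G$ of $Z$ there is a constant $C$ and, for every $N\ge1$, a finite scheme of degree at most $CN$ whose symbols differ from those of $S_0$ by at most*

$$C|\zeta/8|^N,\qquad \zeta\in[-\pi,\pi]\setminus G. \tag{2.2}$$

*Then, for a suitable $G$ and all large $N$, this scheme belongs to a cardinal orthonormal system of class $C^{\lfloor cN\rfloor}$. Moreover $\operatorname{supp}\phi_k\subset[k-CN,k+CN]$, and $\sum p(k)\phi_k=p$ for all polynomials $p$ of degree less than $N$.*

**Proof of Proposition 2.1.** *Step 1: the symbols near $Z$ do not matter.* By decreasing $\rho$ and increasing $t_0$, we may assume that $r\rho\le1$ and that $[-r\rho,r\rho]$ misses $Z$. Let $z=|Z|$ and $t_1=(z+1)(t_0+1)$. Let $G$ consist of one arc around each point of $Z$. We take the arcs so short that they miss $[-r\rho,r\rho]$ and that none meets its own image under $\zeta\mapsto M^u\zeta$ for $1\le u\le t_1$.

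Let $S_1$ be any scheme whose symbols agree with those of $S_0$ off $G$. The component of $S_1^{t_1}e_\omega$ in $B_\zeta$ is obtained along the chain

$$B_{M^{t_1}\zeta}\to\cdots\to B_{M\zeta}\to B_\zeta ,$$

each step of which applies $S_1$ and keeps one component. At most $z$ steps start in $G$, so some $t_0$ consecutive steps are steps of $S_0$. After these the vector has band $\rho$, by (B2), and it keeps that band, by (B1). Hence, with $t=t_1+2$, the range of $S_1^t$ has band $\rho/4$.

*Step 2: a contraction.* Let $S$ be the finite scheme, and let $S_1$ have the symbols of $S$ on $G$ and those of $S_0$ elsewhere. Put $T=M^{-1/2}S$, $T_1=M^{-1/2}S_1$ and, for $K\le N$,

$$\|f\|_K^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\omega/\rho|^{2K}|\hat f(\omega)|^2d\omega .$$

Split $f=f'+f''$, where $f'$ carries the frequencies $|\omega|\le\rho$. Then $\|f''\|\le\|f\|_K$. By (2.2) and (B1),

$$\|T-T_1\|\le C2^{-N},\qquad\|(T-T_1)f'\|\le C2^{-N}\|f'\|_K,\qquad\|T_1f'\|_K=M^{-K}\|f'\|_K,$$

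and $T_1f'$ again has band $\rho$. Apply the identity $T^t-T_1^t=\sum_{u<t}T^{t-1-u}(T-T_1)T_1^u$ to $f'$ and to $f''$. This gives

$$\|(T^t-T_1^t)f\|\le C2^{-N}\|f\|_K. \tag{2.3}$$

By Step 1, $\|T_1^tf''\|_K\le4^{-K}\|f''\|$. Also $\|T_1^tf'\|_K\le4^{-K}\|f\|_K$. Since $\|\cdot\|_K\le(\pi/\rho)^K\|\cdot\|$, we obtain

$$\|T^tf\|_K\le\left(2\cdot4^{-K}+C2^{-N}(\pi/\rho)^K\right)\|f\|_K\le2^{-K}\|f\|_K \tag{2.4}$$

when $K=\lfloor N/\log_2(4\pi/\rho)\rfloor$ and $N$ is large.

*Step 3: the limit.* Let $F_n$ be the function with spectrum in $[-\pi M^{tn},\pi M^{tn}]$ that takes the value $(S^{tn}f)_k$ at $kM^{-tn}$. Then $\|F_n\|_{L^2}=\|f\|$. Let $T_\infty$ be Shannon's rule divided by $M^{1/2}$. It agrees with $T_1$ on band $\rho$, so (2.3) and $\|f''\|\le\|f\|_K$ give $\|(T^t-T_\infty^t)f\|\le C\|f\|_K$. By (2.4),

$$\|F_{n+1}-F_n\|_{L^2}=\|(T^t-T_\infty^t)T^{tn}f\|\le C2^{-Kn}\|f\|_K .$$

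Bernstein's inequality shows that $F_n$ converges in $L^2$ and in $C^s$ whenever $(s+\frac12)\,t\log_2M<K$. The limit $F$ depends isometrically on $f$ and satisfies $F(kM^{-j})=(S^jf)_k$ for all $j$ and $k$.

Let $\phi_k$ be the limit for $f=\delta_k$. These functions are orthonormal, and the other requirements of Definition 2.1 hold on the $M$-adic rationals, hence everywhere. The $j$th refinement enlarges a support by at most $CNM^{-j}$, which gives the support bound. Finally, $(Se_\omega)_l=e^{i\omega l/M}+O(|\omega|^N)$, and differentiation at $\omega=0$ shows that $S$ refines polynomials of degree less than $N$ exactly. ∎

We next describe symbols for which (2.2) can be achieved. Let $R\ge2$. A function $U:\mathbb T\setminus Z\to SU(R)$ is *elementary* if $U(-\zeta)=\overline{U(\zeta)}$ and if, on each arc of $\mathbb T\setminus Z$ with midpoint $\zeta_0$,

$$U(\zeta_0+\eta)=O\,e^{i\eta H_1}\cdots e^{i\eta H_p}.$$

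Here $O\in SU(R)$, the $H_a$ are Hermitian with trace zero, and all these matrices are real when $\zeta_0$ is $0$ or $\pi$. Constant factors can be moved to the left by conjugating the $H_a$, so the elementary functions form a group.

**Proposition 2.2.** *Let $U$ be elementary and let $G$ be a neighborhood of $Z$. For every $N$ there is an $SU(R)$-valued trigonometric polynomial, with real coefficients and degree at most $CN$, that differs from $U$ by at most (2.2).*

**Proof of Proposition 2.2.** We may take $G$ open and symmetric and $N$ large. Call a function *approximable* if it satisfies the conclusion. Products and inverses of approximable functions are approximable.

*Step 1: a scalar problem.* Let $a=e^{i\theta}$, where $\theta$ is real, odd and affine on each arc. Put $h(\zeta)=\frac1{16}\sin^2(\zeta/2)\le(\zeta/8)^2$. For each arc $I$ we construct a trigonometric polynomial $Q_I$ of degree $O(N)$ such that

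$$|Q_I-a|\le Ch^N\ \text{on }I\setminus G,\qquad|Q_I|\le1+Ch^N\ \text{on }I,\qquad|Q_I|\le Ch^N\ \text{off }I. \tag{2.5}$$

Let $\eta$ be the offset from the midpoint of $I$, and let $y=\sin^2(\eta/2)$, so that $I=\{y<y_I\}$. Choose $0<y_1<y_2<y_3<y_4<y_I$ with $y\le y_1$ on $I\setminus G$. For real $\alpha$, both $\cos\alpha\eta$ and $\sin\alpha\eta/\sin\eta$ are holomorphic functions of $y$ in $|y|<1$. Truncating their power series after $n$ terms gives a trigonometric polynomial $A_I$ of degree at most $n$ with

$$|A_I-a|\le C(y/y_4)^n\ \text{ for }y\le y_3,\qquad|A_I|\le Cy_4^{-n}\ \text{ everywhere}.$$

If $n$ is a large multiple of $N$, the first bound is at most $Ch^N$. Indeed $h=y/16$ on the central arc, the one containing $0$, and $h$ is bounded below on the other arcs.

Let $\chi_I(y)$ be the probability that a binomial $(n',y)$ variable is at most $n'y_2$. This is a polynomial in $y$ with values in $[0,1]$. By Hoeffding's inequality, $\chi_I\le e^{-cn'}$ for $y\ge y_3$ and $1-\chi_I\le e^{-cn'}$ for $y\le y_1$. Also $1-\chi_I\le(2y^{y_2})^{n'}$. Let $h_0$ be the value of $y_1/16$ for the central arc. If $n'$ is a large multiple of $n$, then

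$$1-\chi_I\le h^N\ \text{ for }y\le y_1,\qquad\chi_I(1+|A_I|)\le Ch_0^N\ \text{ for }y\ge y_3 .$$

Thus (2.5) holds with $Q_I=\chi_IA_I$ for the central arc. For the other arcs it holds with $Q_I=(1-\chi_0)\chi_IA_I$, where $\chi_0$ is the cutoff of the central arc.

The sum $Q=\sum Q_I$ satisfies $|Q|\le1+C_1h^N$ on $\mathbb T$. Hence $A=(1-C_1h^N)Q$ satisfies $|A|\le1$ on $\mathbb T$ and $|A-a|\le Ch^N$ off $G$. Averaging $A(\zeta)$ with $\overline{A(-\zeta)}$ preserves these bounds and makes the coefficients real.

By the Fejér–Riesz lemma (Daubechies (1992), Lemma 6.1.3), the nonnegative cosine polynomial $1-|A|^2$ equals $|B|^2$ for some $B$ of the same degree with real coefficients. Off $G$ we have $|B|^2\le Ch^N$. Therefore

$$V=\begin{pmatrix}A&B\\-\bar B&\bar A\end{pmatrix} \tag{2.6}$$

approximates $\operatorname{diag}(a,\bar a)$ as required.

*Step 2: one-parameter groups.* Let $H$ be real symmetric with trace zero, and let $\theta$ be as in Step 1. After conjugation by a real rotation, $e^{i\theta H}$ is a product of $R-1$ diagonal matrices of the kind just treated, each acting on two coordinates. So $e^{i\theta H}$ is approximable.

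*Step 3: the general case.* Multiplying by a constant, we may assume $U(0)=I$. If $\pi\notin Z$, then $U(\pi)$ is a product of an even number of real reflections. For real orthogonal projections $P,P'$ of rank one, $e^{i\zeta P}e^{-i\zeta P'}$ is an elementary polynomial with real coefficients. It equals $I$ at $0$ and $(I-2P)(I-2P')$ at $\pi$. So we may also assume $U(\pi)=I$.

Now $U$ is a product of functions equal to $U$ on one symmetric arc, or on one pair of mirror arcs, and equal to $I$ elsewhere. For a symmetric arc, Step 2 applies to each factor, with $\theta=\eta$ on the arc and $\theta=0$ elsewhere.

For a pair of arcs, note that every constant in $SU(R)$ is a product of matrices $e^{iH}$ with $H$ real symmetric of trace zero, by Euler angles in the coordinate planes. After diagonalizing the $H_a$, we can therefore write $U$ on one arc as a product of factors $e^{i\theta H}$ with such $H$ and affine $\theta$. Extend each $\theta$ as an odd function vanishing off the pair. The product then equals $U$ on the mirror arc too, and Step 2 applies. ∎

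## 3. Interpolating orthonormal wavelets on the line.

**Theorem 3.1.** *Let $M\ge2$ and $r\ge1$.*

*(a) If $(M,r)\ne(2,1)$, there is a constant $C=C(M,r)$ with the following property. For every $s\ge1$ there is a cardinal orthonormal system of type $(M,r)$ and class $C^s$, with $\operatorname{supp}\phi_k\subset[k-Cs,k+Cs]$, that reproduces the polynomials of degree at most $2s+1$. There is no system of type $(2,1)$.*

*(b) When $r=1$, the function $\phi_0$ in (a) can be chosen even if and only if $M\ge4$.*

*(c) In every cardinal orthonormal system of class $C^s$, some $\phi_k$ is nonzero at a distance at least $s/2$ from $k$.*

By orthonormality, $\int p\,\phi_k=p(k)$ for the polynomials in (a). These functions thus also have the moment property that defines coiflets.

**Proof of Theorem 3.1.** A system of type $(M,r)$ is also of type $(M,r')$ for every multiple $r'$ of $r$. For existence it suffices to treat three cases. In each we exhibit a model described by an elementary function. Propositions 2.1 and 2.2, with $N$ a large multiple of $s$, then apply.

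*Case 1: $M\ge3$, $r=1$.* Put $R=M-1$. The symbols form a vector $\mathbf p=(P_1,\dots,P_R)$ with $|\mathbf p|^2=R$. For $M\xi\equiv\omega$, the coefficient of $e_\xi$ in $Se_\omega$ is

$$M^{-1}\Big(1+\sum_lP_l(\omega)e^{-i\xi l}\Big). \tag{3.1}$$

Let $\mathbf 1=(1,\dots,1)$ and $\Lambda(\eta)=\operatorname{diag}(e^{i\eta l/M})$. For even $M$, take Shannon's rule $\mathbf p(\omega)=\Lambda(\omega)\mathbf 1$ with $Z=\{\pi\}$. This is a model because $M\pi\equiv0$.

For odd $M$ the point $\pi$ is fixed and cannot belong to $Z$. Choose $0<d<\pi/M$ with $d/\pi$ irrational. Since $R\ge2$, there is a real vector $\mathbf q$ with

$$|\mathbf q|^2=R,\qquad\sum_l(-1)^lq_l=-1. \tag{3.2}$$

Take $Z=\{\pm(\pi-d)\}$ and

$$\mathbf p(\omega)=\Lambda(\omega)\mathbf 1\quad(|\omega|<\pi-d),\qquad\mathbf p(\pi+\eta)=\Lambda(\eta)\mathbf q\quad(|\eta|<d).$$

For $\omega=\pi+\eta$, the coefficient (3.1) vanishes at $\xi=\pi+\eta/M$. The other solutions $\xi$ are at distance at least $(2\pi-d)/M>d$ from $\pi$. After one step, all frequencies therefore lie in the central arc, where Shannon's rule applies. This gives (B1) and (B2).

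Let $H_1=\operatorname{diag}(l/M-\frac12)$, and let $H_2$ be real symmetric with trace zero and $H_2\mathbf 1=\frac12\mathbf 1$. For both parities, $\mathbf p=U\mathbf 1$ with the elementary function

$$U(\zeta_0+\eta)=e^{i\eta H_1}Oe^{i\eta H_2}.$$

Here $O=I$ for $\zeta_0=0$, and $O$ is a real rotation taking $\mathbf 1$ to $\mathbf q$ for $\zeta_0=\pi$.

*Preparation for $M=2$.* There is now a single unitary symbol. Shannon's rule corresponds to the matrix $D$ given by $De_\omega=e^{i\omega/2}e_\omega$ for $|\omega|<\pi$. Its determinant is locally a multiple of $e^{i\zeta/2}$, whereas the determinant of a unitary polynomial is a monomial. We therefore sacrifice one line in each $B_\zeta$. If $P$ is the orthogonal projection on that line, put

$$U=D\big(I-(1-\mu)P\big),\qquad\mu=1/\det D,$$

so that $\det U=1$. If $f=\sum f_\omega e_\omega\in B_\zeta$ and $Pf=\sum b_\omega e_\omega$, comparison of even and odd entries gives

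$$S_0f=\sum(f_\omega-\kappa b_\omega)e_{\omega/2}+\kappa\sum b_\omega e_{\omega/2+\pi},\qquad\kappa=\tfrac12(1-\mu). \tag{3.3}$$

We call the last term the *leak*. Vectors orthogonal to the sacrificed line follow Shannon's rule. We write $\Delta(\eta)=\operatorname{diag}(e^{i\eta(a-(r-1)/2)})_{0\le a<r}$.

*Case 2: $M=2$, $r\ge3$ odd.* For $\zeta=r\eta$ with $|\eta|<\pi/r$, the frequencies in $B_\zeta$ are $\eta+2\pi l/r$ with $|l|\le(r-1)/2$. Put $\omega_*=\pi(r-1)/r$. Choose $0<d<\pi/(10r)$ with $d/\pi$ irrational, and let $Z=\{\pm rd,\pi\}$. For $d<\pm\eta<\pi/r$, sacrifice $e_{\eta\pm\omega_*}$. For $|\eta|<d$, sacrifice

$$b(\eta)=e^{i\pi/4}e_{\eta+\omega_*}+e^{-i\pi/4}e_{\eta-\omega_*}.$$

Frequencies of modulus at most $\omega_*-d$ follow Shannon's rule. They include those of the first sum in (3.3), so we only have to follow the leak. Its frequencies have modulus less than $\pi-(\omega_*-d)/2$. For $r\ge5$ this is less than $\omega_*-d$, and there is no second leak.

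Let $r=3$. A leak from an outer arc has a frequency of modulus less than $2\pi/3$. It either follows Shannon's rule or lies over the central arc. A leak from the central arc is a multiple of

$$e^{i\pi/4}e_{\eta/2-2\pi/3}+e^{-i\pi/4}e_{\eta/2+2\pi/3},$$

which is orthogonal to $b(\eta/2)$ and so does not leak again. In all cases the range of $S_0^3$ has band $\pi/2$, and $S_0$ is a model.

The symbol is

$$U=\Delta(\eta)\,D(0)\,e^{i\eta(I-rP_0)/2}\,\Delta(-\eta),\qquad P_0=\Delta(-\eta)P\Delta(\eta).$$

Here $D(0)$ is a real rotation, and $P_0$ is constant on each arc. On the central arc $P_0$ is real, because $b(0)$ is real. Hence $U$ is elementary.

*Case 3: $M=r=2$.* Write $\zeta=2\omega$ with $0<\omega<\pi/2$; negative $\zeta$ are defined by conjugation. The frequencies are $\omega$ and $\omega-\pi$. Always sacrificing the higher one would let the leak circulate near $\pm2\pi/3$ forever, so we divert it and then absorb it.

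Choose $0<d<\pi/24$ with $d/\pi$ irrational, and put $J=(\pi/3-d,\pi/3+d)$. We choose the lines as follows.

- If $\omega\in J$, sacrifice $e_\omega$. Then $v_\omega=S_0e_\omega$ is the vector of $B_\omega$ with coordinates $(1,e^{i(\pi-\omega)/2})$.
- If $\omega\in J/2$, sacrifice the line of $B_{2\omega}$ orthogonal to $v_{2\omega}$.
- Otherwise sacrifice $e_{\omega-\pi}$.

The set $Z$ consists of $\pi$ and the end points of $\pm J$ and $\pm2J$. None of them is periodic. To verify (B2), sort the frequencies by their modulus $x$ into five classes, ignoring end points.

1. Let $x<\pi/2$ and $x\notin J\cup J/2$. The image has modulus $x/2$ and is again in class 1.
2. Let $x\in J$. The image is $v_x$ or its conjugate, which follows Shannon's rule. The resulting moduli are within $d/4$ of $\pi/12$ and $5\pi/12$, hence in class 1.
3. Let $\pi-x\in J$. The image has modulus $x/2\in J$ and is in class 2.
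4. Let $x>\pi/2$ and $\pi-x\notin J\cup J/2$. The image contains $x/2$, which is in class 1 or 2, and $\pi-x/2$, which is in class 3 or 4. The latter is half as far from $2\pi/3$ as $x$ is. So class 4 can be repeated at most $\log_2(\pi/d)$ times.
5. Let $x$ or $\pi-x$ belong to $J/2$. The moduli in the image are within $d/4$ of $\pi/12$, $5\pi/12$, $7\pi/12$ or $11\pi/12$, hence in class 1 or 4.

After boundedly many steps only class 1 remains, so $S_0$ is a model.

Let $\sigma_x,\sigma_y,\sigma_z$ be the Pauli matrices. On the central arc, $U=\Delta(\omega)e^{i\omega\sigma_x/2}\Delta(-\omega)$. On every other arc with $\omega>0$, the sacrificed line is spanned by $(1,e^{i\theta})$ with $\theta$ affine in $\omega$. With $\tau=\omega/2-\pi/4$ we then have

$$U=\Delta(\omega)e^{i\pi\sigma_x/4}\Delta(-\omega)\cdot\Delta(\theta)e^{-i\tau\sigma_x}\Delta(-\theta).$$

Thus $U$ is elementary, and the existence claim in (a) is proved.

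*Even generators.* For $r=1$, the function $\phi_0$ is even exactly when

$$P_{M-l}(\omega)=e^{i\omega}\overline{P_l(\omega)}\qquad(1\le l<M). \tag{3.4}$$

Equivalently, $e^{-i\omega/2}\mathbf p$ lies in $W=\{x\in\mathbb C^R:x_{M-l}=\bar x_l\}$. This is a real Euclidean space of dimension $R$, and complex conjugation is an orthogonal involution $\Gamma$ of it.

Let $M\ge4$, and choose a real $\mathbf q$ with $q_{M-l}=-q_l$ and $|\mathbf q|^2=R$. For odd $M$ we can also meet (3.2), since the vectors with $q_{M-l}=-q_l$ form a space of dimension at least 2 that contains $((-1)^l)$. Let $\Omega(\theta)$ be the rotation of $W$ through $\theta$ in the plane of $\mathbf 1$ and $-i\mathbf q$, and put

$$v(\omega)=\Omega(\omega/2)\mathbf 1=\cos(\omega/2)\mathbf 1-i\sin(\omega/2)\mathbf q .$$

Then $e^{i\omega/2}v$ is a polynomial with real coefficients. The model of Case 1 is

$$\mathbf p(\omega)=e^{i\omega/2}\,e^{i\eta H_1}\,\Omega(-\eta/2)\,v(\omega), \tag{3.5}$$

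where $\eta$ is the offset from the midpoint of the arc. The operator $e^{i\eta H_1}\Omega(-\eta/2)$ is a product of plane rotations of $W$ through odd, piecewise affine angles. Each plane is spanned by two eigenvectors of $\Gamma$ with opposite eigenvalues.

Since $R\ge3$, we can add to such a plane a third orthogonal eigenvector. Identify it with $\sigma_z$. Identify the axis of the plane having the same eigenvalue with $\sigma_x$, and the other axis with $\sigma_y$. On this three-dimensional space, $\Gamma$ is conjugation of matrices, up to sign. Take $V$ from (2.6) for half the angle, with the appropriate sign. The rotation $X\mapsto VXV^*$, extended by the identity, is polynomial in $e^{\pm i\omega}$ and approximates the plane rotation within (2.2). Changing $\omega$ to $-\omega$ conjugates it by $\Gamma$.

Substituting these rotations in (3.5) gives a polynomial vector of squared length $R$, with real coefficients, that satisfies (2.2) and (3.4). Proposition 2.1 now yields even generators.

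*The negative statements.* These follow from known arguments, which we include. For type $(2,1)$, equation (2.1) gives $|P_1|=1$. For an even generator with $M=3$, equations (2.1) and (3.4) give $|P_1|=|P_2|=1$. A unimodular trigonometric polynomial with real coefficients is $\pm e^{ik\omega}$. So $\phi_0$ takes only the values $0,\pm1$ on the $M$-adic rationals. This is impossible for a continuous function with $\phi_0(0)=1$ and $\phi_0(1)=0$.

For (c), choose an interval on which $\phi_0^{(s)}\ne0$. By Rolle's theorem it contains a point $x_0\in rM^{-j}\mathbb Z$, for some $j$, at which $\phi_0,\dots,\phi_0^{(s)}$ are all nonzero. For $n\ge j$, refinability gives

$$\sum_k\phi_k(1/M)\,\phi_0(x_0+kM^{-n})=\phi_0(x_0+M^{-n-1}).$$

Taylor expansion as $n\to\infty$ shows that $\sum_k\phi_k(1/M)\,p(k)=p(1/M)$ for all $p$ of degree at most $s$. Hence at least $s+1$ of the numbers $\phi_k(1/M)$ are nonzero. ∎

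## 4. Interpolating orthogonal wavelets on $[0,1]$.

Periodizing a system of type $(2,2)$ gives orthogonal interpolating bases on the circle. On the interval we also want to reproduce polynomials. Weights are then unavoidable, since $\int_0^1 1\cdot x\,dx$ differs from the mean of the design points.

**Theorem 4.1.** *Let $s\ge1$ and $0<\gamma<1/3$. There are constants $j_0$ and $C$, depending on $s$ and $\gamma$, together with real functions $\phi_{j,k}\in C^s[0,1]$ and weights $w_{j,k}$, for $j\ge j_0$ and $0\le k<2^j$, such that:*

*(i) $\phi_{j,k}(l2^{-j})=\delta_{kl}$ and $\int_0^1\phi_{j,k}\phi_{j,l}=2^{-j}w_{j,k}\delta_{kl}$ for $0\le k,l<2^j$;*

*(ii) $|w_{j,k}-1|\le\gamma$, and $w_{j,k}=1$ for $C\le k\le2^j-C$;*

*(iii) the spaces $V_j=\operatorname{span}_k\phi_{j,k}$ increase with $j$ and contain the polynomials of degree at most $s$;*

*(iv) $\phi_{j,k}$ is supported within $C2^{-j}$ of $k2^{-j}$, and $|\phi_{j,k}^{(\nu)}|\le C2^{j\nu}$ for $0\le\nu\le s$.*

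**Proof of Theorem 4.1.** Take the system of type $(2,2)$ constructed above, with scheme $S$, and an integer $\beta$ such that $\operatorname{supp}\phi_k\subset[k-\beta,k+\beta]$. Regard its operator $U$ as mapping sequences on $\mathbb Z$ to sequences on $\mathbb Z+\frac12$, so that $(U\delta_k)(y)=\phi_k(y)$. It is unitary, it is exact up to degree $2s+1$, and its symbol has determinant 1. Let $S^-$ be the scheme with $-U$ in place of $U$. The ranges of $S$ and $S^-$ are orthogonal.

We first work on $[0,\infty)$, with old nodes $k=0,1,\dots$ and new nodes $y=\frac12,\frac32,\dots$. Brackets denote unweighted scalar products. Unless stated otherwise, a polynomial has degree at most $s$.

*Step 1: the weights.* By the Euler–Maclaurin formula, there is a combination $\ell$ of derivatives at $0$ such that

$$\sum_{k\ge0}F(k)=\int_0^\infty F+\ell(F)+O(\|F^{(2s+2)}\|_1)$$

for smooth $F$ with compact support. Put $w_k=1+K^{-1}q(k/K)$ for $1\le k\le K$, and $w_k=1$ otherwise. The polynomial $q$, of degree at most $2s$, is determined by requiring $\sum(w_k-1)F(k)=-\ell(F)$ for $F=(x/K)^\nu$, $0\le\nu\le2s$. The matrix of this system tends to the Hilbert matrix and the right side is bounded, so $w_k=1+O(1/K)$.

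Fix $K\ge\max(\beta,2s+6)$ such that $|w_k-1|\le\gamma$. Whenever $F$ coincides on $[0,K]$ with a polynomial of degree at most $2s$,

$$\sum_{k\ge0}w_kF(k)=\int_0^\infty F+O(\|F^{(2s+2)}\|_1). \tag{4.1}$$

Put $a_k=2w_k-w_{2k}>0$ and $b_y=w_{2y}$. We shall refine by

$$f^{n+1}_{2k}=f^n_k,\qquad f^{n+1}_{2y}=(U_nf^n)(y), \tag{4.2}$$

with unitary operators $U_n:\ell^2(a)\to\ell^2(b)$. This keeps $2^{-n}\sum w_k(f^n_k)^2$ constant.

*Step 2: the rule near the end point.* The new values closest to $0$ will come from a polynomial. To keep the rule contractive, we read this polynomial from values written many steps earlier, which by then have been spread over many nodes.

Let $d\ge4$ and $L=10K2^d$. Call a new node *near* if $y<10K$, and *middle* if $10K<y<L$. Choose in $[14K,16K]$ a set $A$ of $s+2$ odd integers and a set $A'$ of $s+2$ integers congruent to 2 modulo 4. Mark one element of each, say $k_*$ and $k_*'$.

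At step $n$ we use $A$ if $d+1$ divides $n$, and $A'$ otherwise. For $k$ in the set in use, put

$$z_k=2^{-d}\langle f,S^d\delta_k\rangle .$$

Let $\tilde p$ be the polynomial with $\tilde p(2^dk)=z_k$ at the unmarked $k$. Let $p=\tilde p+2(z_k-\tilde p(2^dk))$, where $k$ is now the marked element. At the near nodes define $(R_0f)(y)=p(y)$, except that at $y=k_*/2$ and $y=k_*'/4$ we put

$$(R_0f)(y)=p(y)+\tfrac12\big(f_0-p(0)\big).$$

Each functional $z_k$ has norm $2^{-d/2}$. The values of $p$ on $[0,10K]$ are combinations of the $z_k$ with coefficients bounded independently of $d$. The weights equal 1 at $k=0$ and at the two exceptional nodes. Thus $\|R_0\|\le2^{-1/2}+O(2^{-d/2})$ in the weighted norms, and we fix $d$ so that $\|R_0\|<1$.

Assign distinct integers $k(y)\in[0.7L,0.8L]$ to the near nodes, and put

$$(\Psi f)(y)=(2b_y)^{-1/2}\langle f,S^-\delta_{k(y)}\rangle,\qquad R=R_0+(I-R_0R_0^*)^{1/2}\Psi .$$

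The sequences $S^d\delta_k$ and $S^-\delta_{k(y)}$ are supported in $[1.3L,1.7L]$. Hence $\Psi\Psi^*=I$ and $\Psi R_0^*=0$, which give $RR^*=I$.

Let $X\subset\ell^2(a)$ consist of the sequences supported on $k<2L$, and let $H_1\subset\ell^2(b)$ consist of those supported on $y<L$. Define $Q:X\to H_1$ by $R$ at the near nodes and by $U$ at the middle nodes. The middle rows of $U$ are orthonormal. They involve only $k\in(9K,1.1L)$, where the weights are 1 and which $R$ does not use. Therefore $QQ^*=I$.

The samples of a polynomial $p$ are the image under $S^d$ of the samples of $p(2^d\cdot)$. For such data, $z_k=p(2^dk)$ and $\Psi f=0$. So $Q$ is exact on polynomials.

*Step 3: completion to a unitary operator.* Put $U_n\delta_k=U\delta_k$ for $k\ge2L$, and let $H$ be the orthogonal complement of these vectors in $\ell^2(b)$. It contains $H_1$, and its elements are supported on $y\le2L+\beta$.

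A block Toeplitz operator with continuous invertible symbol is Fredholm, and its index is zero if the determinant of the symbol has winding number zero (Gohberg and Krein (1960)). This applies to the compression of $U$ to $k\ge0$, $y\ge\frac12$. Its restriction to $k\ge2L$ is injective and has index $-2L$. Hence $\dim H=2L=\dim X$.

For a polynomial $p$, put

$$p_X=(p(k))_{k<2L},\qquad p_H=(p(y))_y-\sum_{k\ge2L}p(k)U\delta_k .$$

Since $U$ is exact and $U^*U=I$, the sequence $p_H$ has finite support and belongs to $H$. Its component in $H_1$ is $Qp_X$. We claim that

$$\|p_X\|=\|p_H\|. \tag{4.3}$$

Let $F=p\,\chi(\cdot/t)$, where $\chi$ is smooth, has compact support and equals 1 on $[0,1]$. Apply (4.1) to $F^2$ and to $F(\cdot/2)^2$. As $t\to\infty$,

$$\sum_ka_kF(k)^2=\sum_yb_yF(y)^2+O(1/t).$$

The left side equals $\|p_X\|^2+\sum_{k\ge2L}F(k)^2$. By Taylor's formula and exactness up to degree $2s+1$, the sequence $(F(y))$ differs from $p_H+\sum_{k\ge2L}F(k)U\delta_k$ at $O(t)$ nodes, by $O(t^{-s-2})$ at each. Since $F=O(t^s)$, the right side equals $\|p_H\|^2+\sum_{k\ge2L}F(k)^2+O(1/t)$. This proves (4.3).

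It follows that $(I-Q^*Q)p_X\mapsto p_H-Qp_X$ is a well-defined linear isometry. As the dimensions agree, it extends to an isometry $E$ of $\ker Q$ onto $H\ominus H_1$. Put $U_n=Q+E(I-Q^*Q)$ on $X$. Then $U_n$ is unitary and exact on polynomials. Only two different operators $U_n$ are needed.

*Step 4: smoothness of the limit.* Start (4.2) from arbitrary data $f^j$, attaching $f^n_k$ to the point $k2^{-n}$. If $u$ is supported on $k\ge0$ and $Uu$ on the middle nodes, then

$$\langle f^{n+1},Su\rangle=2\langle f^n,u\rangle,\qquad\langle f^{n+1},S^-u\rangle=0 .$$

This applies to $u=\delta_{k(y)}$. It also applies to $u=S^v\delta_k$ for $k\in A\cup A'$ and $v<d$, because $Uu$ is then supported in $2^v[13K,17K]$. Consequently $\Psi f^n=0$ for $n>j$, and at every step $n\ge j+d$ we have $z_k=f^{n-d}_k$.

Let $p_n$ be the polynomial $p$ of step $n$, expressed in the original variable $x$. The values read at step $n$ were written at near nodes during step $n'$, where $n'=n-d-1$ if $d+1$ divides $n$, and $n'=n-d-2$ otherwise. If $n'>j$, the definitions give

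$$p_n=p_{n'}+f^j_0-p_{n'}(0).$$

The map $n\mapsto n'$ lowers a nonzero residue modulo $d+1$ by one and preserves the residue zero. After a bounded number of steps, $p_n$ is therefore a fixed polynomial $p$ with $p(0)=f^j_0$. From then on all near nodes receive values of $p$.

Older values at positive indices have their index doubled at each step. After boundedly many further steps, all indices below $20K$ thus carry values of $p$. If the indices below some $J\ge20K$ do so, then at the next level so do those below $\min(2J-2\beta,2L)$. At some level $n=j+O(1)$ this holds for all indices below $2L$.

On sequences supported on $k\ge2L$, the rule (4.2) agrees with $S$ and preserves that support condition. Hence all the $f^v$, $v\ge j$, are samples of

$$F(x)=p(x)+\sum_{k\ge2L}\big(f^n_k-p(k2^{-n})\big)\phi_k(2^nx), \tag{4.4}$$

which is of class $C^s$ on $[0,\infty)$.

*Step 5: both ends.* At the right end we make the same construction for the reflected scheme, with old nodes $k\ge1$. There is no value $f_0$, so we omit the marked elements and take $p=\tilde p$. The quadrature sums start at $k=1$. The Toeplitz compression pairs $k$ with $k-\frac12$, so that $\dim H=2L-1=\dim X$. Nothing else changes.

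If $2^{j_0}>10L$, the two modifications do not interact. Together they define unitary rules on $[0,1]$, exact on polynomials, with weights satisfying (ii). Let $\phi_{j,k}$ be the limit obtained from $f^j=\delta_k$. Interpolation and (iii) hold by construction. The conserved quantity $2^{-n}\sum_k w_{n,k}(f^n_k)^2$ tends to $\int_0^1F^2$, and polarization completes the proof of (i). Finally, step $n$ enlarges a support by $O(2^{-n})$. The functions are rescalings of finitely many shapes, because the rules depend only on $n$ modulo $d+1$. This gives (iv). ∎

The wavelets are now explicit. By (i) at level $j+1$, the function $\phi_{j+1,2k}$ is orthogonal to $\phi_{j,l}$ for $l\ne k$. Hence the $2^j$ nonzero functions

$$\phi_{j+1,2k}-\frac{w_{j+1,2k}}{2w_{j,k}}\,\phi_{j,k}$$

are orthogonal to $V_j$ and to each other. Let $\psi_{j,k}$ be their normalizations. By (iii) and (iv), the interpolants of a continuous function converge to it uniformly. So the $\psi_{j,k}$ and the normalized $\phi_{j_0,k}$ form an orthonormal basis of $L^2[0,1]$. The $\psi_{j,k}$ are locally supported, of class $C^s$, and have $s+1$ vanishing moments.

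## 5. Nonparametric regression.

We return to the observations of Section 1 and use the basis just constructed, with $n>j_0$ and $w_k=w_{n,k}$. Put

$$\hat g_n=\sum_kY_k\phi_{n,k},\qquad\Pi_ng=\sum_kg(x_k)\phi_{n,k}.$$

Let $c_k$ and $d_{j,k}$ be the coarse and the wavelet coefficients of $\hat g_n$. Their variances are $\sigma^2v_k$ and $\sigma^2v_{j,k}$, where the $v$'s depend only on the basis.

**Corollary 5.1.** *The following statements hold for every function $g$.*

*(i) The coefficients are obtained from $((w_k/m)^{1/2}Y_k)$ by an orthogonal transformation requiring $O(m)$ operations. Their covariance matrix is $(\sigma^2/m)(I+E)$, where $\|E\|\le\gamma$ and the rank of $E$ is bounded independently of $m$.*

*(ii) For $\lambda,\alpha>0$, the minimizer $g_\lambda$ over $V_n$ of*

$$\frac1m\sum_kw_k\big(Y_k-f(x_k)\big)^2+\lambda\sum_{j,k}2^{2\alpha j}\langle f,\psi_{j,k}\rangle^2$$

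*is the tapered series with coefficients $c_k$ and $t_jd_{j,k}$, where $t_j=(1+\lambda2^{2\alpha j})^{-1}$.*

*(iii) The loss $m^{-1}\sum w_k(g_\lambda(x_k)-g(x_k))^2$ equals $\|g_\lambda-\Pi_ng\|^2_{L^2}$. For fixed $\lambda$ and $\alpha$, it has the same expectation as*

$$\sigma^2\sum_kv_k+\sum_{j,k}\Big[(1-t_j)^2d_{j,k}^2+(2t_j-1)\sigma^2v_{j,k}\Big].$$

**Proof.** By Theorem 4.1(i), $\|f\|_{L^2}^2=m^{-1}\sum w_kf(x_k)^2$ for $f\in V_n$. The numbers $(w_k/m)^{1/2}Y_k$ are therefore orthonormal coordinates of $\hat g_n$. Each change of basis from one level to the next is banded, and (i) follows from Theorem 4.1(ii).

Applying the norm identity to $\hat g_n-f$ splits the criterion in (ii) into one quadratic for each coefficient. Applying it to $g_\lambda-\Pi_ng$ gives the first claim of (iii). The second follows from $\mathbb E\,d_{j,k}^2=\langle\Pi_ng,\psi_{j,k}\rangle^2+\sigma^2v_{j,k}$. ∎

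The passage from the discrete problem to the continuous one, which is asymptotic in Antoniadis (1996), is here an identity. Smoothness of $g$ is needed only to compare $g$ with its interpolant. By Theorem 4.1(iii)–(iv) and Taylor's formula, $\|g-\Pi_ng\|_\infty=O(m^{-\nu})$ when $g$ is Hölder of order $\nu\le s+1$.

## 6. Computations and an example.

The filters on the line are built from truncated power series, binomial sums and scalar spectral factorizations. The number of factorizations depends only on $(M,r)$. No further system of quadratic equations, of the kind that defines coiflets, has to be solved.

For $M=4$ the construction has a short closed form. Let $A_\alpha(\omega)$ be the value at $\alpha\in(0,1)$ of the Lagrange polynomial interpolating $x\mapsto e^{i\omega x}$ at $-N+1,\dots,N$. It is known that $|A_\alpha|\le1$ (Iserles and Strang (1983)). Choose $B_\alpha$ with real coefficients and $|B_\alpha|^2=1-|A_\alpha|^2$, and put

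$$u_\pm=A_{1/2}\pm\sqrt{3/2}\,B_{1/2},$$

$$P_1=\overline{A_{1/4}}\,u_+-\overline{B_{1/4}}\,u_-,\qquad P_2=A_{1/2},\qquad P_3=A_{1/4}\,u_-+B_{1/4}\,u_+ .$$

Then $|P_1|^2+|P_2|^2+|P_3|^2=3$.

The $n$th term of Newton's series for the nodes $0,1,-1,2,\dots$ is at most $(n+1)|\sin(\omega/2)|^n$ in modulus. Its sum is analytic on $(-\pi,\pi)$ and has the same Taylor series at $0$ as $e^{i\alpha\omega}$. It follows that

$$P_l(\omega)=e^{il\omega/4}+O\big(N^{1/2}|\sin(\omega/2)|^N\big)$$

uniformly off any neighborhood of $\pi$. This is (2.2) with $\lfloor cN\rfloor$ in place of $N$. For all large $N$, these filters therefore generate orthonormal interpolating scaling functions whose smoothness and support length are both of order $N$.

We have not tried to optimize the constants or carried out a numerical study. In particular, the linear bound on the support is proved only on the line. The boundary zone in Theorem 4.1 contains a number of nodes that does not depend on the sample size, but the proof makes that number large.
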